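\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\PoS}{\mathsf{PoS}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Var}{\mathsf{Var}}

\title{Sharp Prices of Stability for\\ Data Sharing under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Donahue, Sen, Zhao and Ziani showed that a data-sharing coalition is highly inefficient when its $n$ players select their own differential privacy levels, and that imposing one common level gives a constant price of stability. Their guarantee needs large $n$ and privacy costs within a fixed ratio $\kappa$ of each other. In the regime where sharing is useful, their constant is $\kappa^{2/3}$. We determine the worst-case price of stability of this mechanism for every $n$, every $\kappa$ and every privacy-cost regime: it is $\Theta(\min\{\kappa^{2/9},n^{1/4}\})$. We find the exact large-population constant for each $\kappa$, and show that the worst case over unrestricted costs is $n^{1/4}/\sqrt3+O(1)$. We then remove the dependence on the costs. Players again select their own levels, and the aggregator adds to each player's copy of the estimate a noise variance proportional to the one she chose. This rule uses no payments and no information about costs. Its price of stability is at most $3$ on every instance, and at most $(3/2)^{2/3}\approx1.31$ in the large-population regime above. In that regime, no truthful mechanism that selects members, privacy levels and output noise guarantees a smaller constant.
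\end{abstract}

\section{Introduction}\label{sec:intro}

Members of a data cooperative protect their records by adding noise before pooling them. A member keeps the whole privacy benefit of her noise, while the loss in accuracy is shared by everyone. Self-interested members therefore add too much.

Bassily et al.~\cite{BDSZZ} quantify this effect for mean estimation. In their model, player $i$ pays $c_ik^\alpha\epsilon_i$ for using privacy level $\epsilon_i$ in a coalition of size $k$, where $\alpha\in[-1,1]$ describes the observation model. With free choice of levels, the best stable coalition can be a factor $\Theta(n^{2/3})$ worse than the social optimum. Their main positive result \cite[Theorem 6]{BDSZZ} is that this price of stability drops to $\Theta(1)$ when a designer imposes one level on all participants. That result fixes a cost range $[c_{\min},c_{\max}]$ and lets $n$ grow. For $\alpha<1/2$, where sharing yields sublinear social cost, the constant obtained is $\kappa^{2/3}$ with $\kappa=c_{\max}/c_{\min}$.

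The guarantee thus weakens as privacy attitudes become more diverse. Is this loss real, and how large is it? What happens at finite $n$, where one player's exit can trigger another's? Is there a mechanism whose loss is an absolute constant, and must it take the choice of $\epsilon$ away from the players? We answer all of these questions.

\medskip\noindent\textbf{Summary of contributions.}
\begin{itemize}
\item Section~\ref{sec:model} recalls the model of \cite{BDSZZ} and introduces the \emph{priced-noise} mechanism.
\item Section~\ref{sec:tools} bounds the damage done by cascades of exits. This lets us handle all $n$ and all cost profiles, including those where the grand coalition is neither stable nor optimal.
\item Section~\ref{sec:single} gives the sharp, non-asymptotic form of the social-cost guarantee in \cite[Theorem 6]{BDSZZ}, for the same mechanism and benchmark. The worst case is $\Theta(\min\{\kappa^{2/9},n^{1/4}\})$. In each parameter separately, our upper and lower bounds differ by an additive constant.
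\item Section~\ref{sec:priced} shows that priced noise has price of stability at most $3$ on every instance. The bound tends to $\rho=(3/2)^{2/3}$ whenever the optimal social cost is sublinear, and $\rho$ is optimal among truthful mechanisms.
\item Section~\ref{sec:compare} compares the mechanisms and gives exact large-population constants for both social cost and estimator variance.
\end{itemize}

\subsection{Related work}

\paragraph{Estimation as a public good.} The closest work is \cite{BDSZZ}, from which we take the model, the stability notion and the benchmark. Earlier, Gast et al.~\cite{GILR} bounded the price of stability of a regression game in which agents choose their noise. Chessa et al.~\cite{CGL} showed that requiring a minimum precision improves equilibrium accuracy. Our mechanism also contains such a floor.

\paragraph{Accuracy as a reward.} Giving a worse model to an agent who contributes less is a known idea. It appears in the model rewards of Sim et al.~\cite{Sim20}, in their differentially private version \cite{Sim23}, and in the accuracy shaping of Karimireddy et al.~\cite{KGJ}. Chen et al.~\cite{CZK} and Clinton et al.~\cite{CCZK} corrupt the data returned to agents in order to enforce truthful sample collection. Our rule is a Pigouvian tax whose proceeds are destroyed, so it is a money-burning mechanism in the sense of Hartline and Roughgarden~\cite{HR}. Its optimality proof uses their form of Myerson's virtual-value argument~\cite{Mye}.

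\paragraph{Uniform versus personalized privacy.} Cyffers and Ziani~\cite{CZ} compare one privacy budget with personalized budgets in the central model. Their budgets are hard constraints and their agents are not strategic, so their ratio is a different quantity from ours.

\paragraph{Novelty of this work.} To our knowledge, the bounds of \cite{BDSZZ} were the only ones known for this game. We add guarantees for every instance, matching lower bounds, and the optimal price for noise. The reverse Jensen inequality in Claim~\ref{clm:K} is classical~\cite{Spe}, as is the majorization step in Lemma~\ref{lem:prefix}~\cite{MOA}. We include proofs of both.

\section{Differential Privacy Preliminaries}

A randomized map $\mathcal M$ is \emph{$\epsilon$-differentially private for player $i$} if changing her data point changes the probability of any output event by a factor of at most $e^\epsilon$. We need two standard facts~\cite{DR}. For a data point in $[0,1]$, adding Laplace noise of scale $1/\epsilon$ gives $\epsilon$-differential privacy and adds variance $2/\epsilon^2$. Further randomization that does not access the data preserves the guarantee.

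\section{Model}\label{sec:model}

\paragraph{Players and coalitions.} There are $n\ge2$ players with independent samples from a distribution on $[0,1]$ with unknown mean and known variance $\sigma^2>0$. Their privacy costs are $0<c_1\le\dots\le c_n$, and $\kappa$ denotes an upper bound on $c_n/c_1$. A coalition $S\subseteq[n]$ is either empty or has size $k\ge2$. Each member $i$ perturbs her sample at level $\epsilon_i$, and the pooled estimator $\hat\mu$ is the average of the perturbed samples.

\paragraph{Burdens and social cost.} Fix $\alpha\in[-1,1]$. An outsider has burden $\sigma^2$, and a member has burden
\[
B_i=\underbrace{\frac{\sigma^2}{k}+\frac{2}{k^2}\sum_{j\in S}\frac1{\epsilon_j^2}}_{\Var(\hat\mu)}+s_i+c_ik^\alpha\epsilon_i .
\]
Here $s_i\ge0$ is the variance of any independent, mean-zero noise added to her copy of $\hat\mu$. All mechanisms of \cite{BDSZZ} have $s_i=0$. The social cost $\SC$ is the sum of all $n$ burdens, so the $s_i$ count in full.

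\begin{definition}[Nash stability \cite{BDSZZ}]
A nonempty coalition with given levels is \emph{stable} if the following hold, with the other players' levels kept fixed. Each member's level minimizes her burden among the permitted levels. Each member's burden is at most $\sigma^2$. Each outsider would have burden above $\sigma^2$ if she joined at any permitted level.
\end{definition}

\subsection{Coalition Formation under Full and Partial Decentralization}
Under \emph{full decentralization}, every level is permitted. Under \emph{partial decentralization}, a designer who knows the costs permits a single level of her choice. Participation is voluntary in both, and $s_i=0$.

\subsection{A New Mechanism: Coalition Formation with Priced Noise}

\begin{definition}[Priced noise]\label{def:priced}
Each player decides whether to join and, if she does, selects any level $\epsilon_i\ge\sqrt{8/(n\sigma^2)}$. When $k$ players join, member $i$ receives $\hat\mu$ plus independent mean-zero noise of variance
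\[
s_i=\max\left\{0,\ \frac{2k^\alpha}{3n^{1+\alpha}}-\frac1{k^2}\right\}\cdot\frac{2}{\epsilon_i^2}.
\]
\end{definition}

The rule depends only on $n$, $\alpha$ and $\sigma$. The added noise is post-processing, so it does not weaken anyone's privacy. As in \cite{BDSZZ}, players execute the level they declare, and accuracy is measured by the variance of the estimate received. The one additional requirement is that the aggregator can give each member her own copy of the estimate, which she does not exchange with others.

\subsection{The Baseline and the Price of Stability}
Let $\OPT$ be the minimum social cost over all coalitions and all personalized levels, with $s_i=0$ and no stability requirement. A mechanism's \emph{price of stability} $\PoS(\SC)$ is the infimum of the social cost over its stable outcomes, divided by $\OPT$. Following \cite{BDSZZ}, we use the empty coalition if there is no stable outcome. The ratio of $\Var(\hat\mu)$ at the two cost-minimizing outcomes is $\PoS(\Var)$.

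Put $\eta=\OPT/(n\sigma^2)\in(0,1]$. No player in a stable outcome has burden above $\sigma^2$, so
\begin{equation}\label{eq:trivial}
\PoS(\SC)\le1/\eta .
\end{equation}

\begin{example}
Let $\alpha=0$ and let $n$ be large. Suppose $98\%$ of the players have cost $1$ and the rest have cost $1000$. For partial decentralization, the bound $\kappa^{2/3}$ equals $100$. Theorem~\ref{thm:large} gives the bound $2.56$, and the true ratio tends to about $2.55$. Priced noise achieves about $1.31$ without knowing the costs.
\end{example}

\paragraph{Normalization.} From now on, burdens, $s_i$ and $\OPT$ are measured in units of $\sigma^2$. Define
\[
w_i=\frac{2}{n\sigma^2\epsilon_i^2},\qquad z_i=\frac{c_i\,n^{\alpha-1/2}}{\sqrt2\,\sigma^3},\qquad y_i=z_i^{2/3},\qquad \gamma=\frac{2\alpha-1}{3}.
\]
For a coalition of size $k$, write $x=k/n$ and $d=n-k$. An outsider's burden is now $1$, and
\begin{equation}\label{eq:burden}
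B_i=\frac1k+\frac n{k^2}\sum_{j\in S}w_j+s_i+\frac{2x^\alpha z_i}{\sqrt{w_i}},\qquad
\SC=1+d+\sum_{i\in S}\Big(\frac{w_i}{x}+s_i+\frac{2x^\alpha z_i}{\sqrt{w_i}}\Big).
\end{equation}
Priced noise permits $w_i\le1/4$ and sets $s_i=\max\{0,\frac23x^\alpha-n/k^2\}\,w_i$. We write $Y_S=\sum_{i\in S}y_i$ and $Z_S=\sum_{i\in S}z_i$. We repeatedly use $x\le x^\alpha\le1/x$ and the fact that, for $a,b>0$,
\begin{equation}\label{eq:amgm}
\min_{w>0}\big(aw+2b/\sqrt w\big)=3a^{1/3}b^{2/3},\quad\text{attained only at } w=(b/a)^{2/3}.
\end{equation}
As computed in \cite{BDSZZ}, the least social costs of a nonempty $S$ with personalized levels and with one fixed level are therefore
\begin{equation}\label{eq:best}
\SC_c(S)=1+d+3x^\gamma Y_S,\qquad \SC_f(S)=1+d+3n^{1/3}(x^\alpha Z_S)^{2/3}.
\end{equation}

\section{How Much Does Voluntary Participation Cost?}\label{sec:tools}

Both upper bounds use the same two lemmas. The first replaces $\OPT$ by a sum with one term per player. Complete proofs of all results appear in the appendix.

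\begin{lemma}\label{lem:bench}
Let $L=1+\sum_{i=1}^n\min\{1,3y_i\}$. If $\eta<1$, then $L\le\big(1+\frac{\eta}{12(1-\eta)}\big)\OPT$.
\end{lemma}

The second lemma controls cascades. Start from the grand coalition, and remove the costliest player for as long as she wants to leave. Every removal can make the others worse off. However, a player who leaves a coalition of size $j$ already had burden at least $j/n$ in the grand coalition. A long cascade is thus possible only if the initial total burden was large.

\begin{lemma}\label{lem:cascade}
Fix a level for each player, and let $b(m,i)$ be the burden of $i$ in the coalition $[m]$, for $2\le m\le n$. Suppose that $b(m,i)$ is nondecreasing in $i$ and that $b(m,i)\le\frac nm a_i$ for some numbers $a_i\ge1/n$. Let $T\ge\sum_i\min\{1,a_i\}$ and suppose $\tau=T/n<1/2$. Then some $m\ge2$ has $b(m,m)\le1$, and the largest such $m$ satisfies
\[
m(m-1)\ge n+n^2-2nT,\qquad \SC([m])\le n\big(1-\sqrt{1-2\tau}\big)\le(1+2\tau)T .
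\]
\end{lemma}

\section{What Does a Single Privacy Level Lose?}\label{sec:single}

This section concerns the partially decentralized mechanism exactly as defined in \cite{BDSZZ}. Set $K(1)=1$ and, for $\kappa>1$,
\[
K(\kappa)=\frac{2^{2/3}}{3}\cdot\frac{\kappa-1}{(\kappa-\kappa^{2/3})^{1/3}\,(\kappa^{2/3}-1)^{2/3}} .
\]
Thus $K(\kappa)\sim\frac{2^{2/3}}3\kappa^{2/9}$ as $\kappa\to\infty$.

\begin{claim}\label{clm:K}
The maximum of $(\mathbb E\,\xi)^{2/3}/\mathbb E[\xi^{2/3}]$ over random variables $\xi\in[1,\kappa]$ is $K(\kappa)$. It is attained by a variable with values in $\{1,\kappa\}$. Moreover, $1\le K(\kappa)\le\kappa^{2/9}$.
\end{claim}

When costs are very dispersed, the designer does better to leave the costliest players out. The next lemma quantifies this option.

\begin{lemma}\label{lem:prefix}
Let $\Phi=\min_{0\le j\le n}\{n-j+3j^{1/3}Z_{[j]}^{2/3}\}$. For every $N\in\{0,\dots,n\}$,
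\[
\Phi\le n-N+\min\Big\{3K(\kappa)\,Y_{[N]},\ \tfrac4{\sqrt3}\,n^{1/4}\,Y_{[N]}^{3/4}\Big\}.
\]
\end{lemma}

\begin{thm}\label{thm:upper}
For every $n\ge2$, $\alpha\in[-1,1]$, $\sigma$ and cost profile, partial decentralization satisfies
\[
\PoS(\SC)\le\min\Big\{K(\kappa),\ 1+\frac{n^{1/4}}{\sqrt3}\Big\}+\min\{2,\,3\sqrt\eta\}.
\]
\end{thm}
\begin{proofsketch}
The designer posts the best level for the prefix attaining $\Phi$, and Lemma~\ref{lem:cascade} supplies a stable coalition with $T=1+\Phi$. Lemma~\ref{lem:prefix} bounds $T/L$ by the first minimum. It also gives $\tau=O(\eta^{3/4})$, so stability adds only $2\tau^2/\eta=O(\sqrt\eta)$ to the ratio.
\end{proofsketch}

\begin{thm}\label{thm:lower}
Fix $\alpha\in[-1,1]$ and $\sigma$. Let $W(n,\kappa)$ be the supremum of $\PoS(\SC)$ under partial decentralization over profiles with $c_n/c_1\le\kappa$. Then:
\begin{enumerate}[label=\roman*)]
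\item $K(\kappa)\le\sup_nW(n,\kappa)\le K(\kappa)+2$ for every $\kappa\ge1$;
\item $n^{1/4}/\sqrt3-\frac12\le\sup_\kappa W(n,\kappa)\le n^{1/4}/\sqrt3+3$ for every $n\ge2$;
\item $W(n,\kappa)=\Theta(\min\{\kappa^{2/9},n^{1/4}\})$, with absolute implied constants.
\end{enumerate}
\end{thm}
\begin{proofsketch}
Profiles with two cost values give the lower bounds in i) and iii). For ii), we take about $4n^{1/4}/\sqrt3$ costly players, spaced so that the designer is almost indifferent about how many of them to exclude.
\end{proofsketch}

Hence the right exponent of $\kappa$ is $2/9$, and a single level cannot give a constant price of stability without an assumption on the costs. The lower bounds hold even if the designer can compel participation.

\section{What Happens When Noise Is Priced?}\label{sec:priced}

Let $\rho=(3/2)^{2/3}$, so that $1.31<\rho<1.3104$. Call a coalition size $k$ \emph{large} if $2k^3\ge3n^2$. The price in Definition~\ref{def:priced} is scaled so that a player's best level is the same at all large sizes.

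\begin{lemma}\label{lem:response}
Let $w_i^*=\min\{\rho y_i,1/4\}$ and $p_i=\frac23w_i^*+2z_i/\sqrt{w_i^*}$. Under priced noise, in any coalition of large size, $w_i^*$ is member $i$'s unique best choice, whatever the other levels. Her burden is then $\frac1k+\frac n{k^2}\sum_{j\in S\setminus\{i\}}w_j+x^\alpha p_i$. Moreover,
\[
w_i^*+\min\{1,p_i\}\le\rho\min\{1,3y_i\}.
\]
\end{lemma}

To see where the coefficient $2/3$ comes from, suppose a member of the grand coalition bears her own noise with weight $t$. She picks $w_i=t^{-2/3}y_i$ and adds about $(t^{-2/3}+3t^{1/3})y_i$ to the social cost, against $3y_i$ at the optimum. Charging the full externality, $t=1$, reproduces the optimal levels and loses a factor $4/3$. The best balance between distortion and destroyed accuracy is $t=2/3$, which loses $\rho$.

\begin{thm}\label{thm:priced}
For every $n\ge2$, $\alpha\in[-1,1]$, $\sigma$ and cost profile, priced noise satisfies
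\[
\PoS(\SC)\le\min\{3,\ \rho+6\eta\}.
\]
\end{thm}
\begin{proofsketch}
By \eqref{eq:trivial} we may assume $\eta\le1/3$. Lemma~\ref{lem:response} lets us apply Lemma~\ref{lem:cascade} with $T\le\rho L$. The surviving prefix has large size, so the levels $w_i^*$ are best responses and the prefix is stable.
\end{proofsketch}

Could a more elaborate rule improve on $\rho$? A \emph{direct mechanism} maps reported costs, possibly at random, to a coalition, levels $\epsilon_i$ and variances $s_i\ge0$. It is \emph{truthful} if reporting her true cost minimizes each player's expected burden, whatever the others report. Admitting everyone at the levels $w_i^*$, with the prices of Definition~\ref{def:priced}, is truthful by Lemma~\ref{lem:response}, because the size $n$ is large. By Theorem~\ref{thm:large} below, it has ratio at most $\rho$ in the setting of the next theorem.

\begin{thm}\label{thm:optimal}
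Fix $\alpha\in[-1,1/2)$, $\sigma$ and $1\le r<\rho$. There is a finite set $C$ of costs such that, for all sufficiently large $n$, every truthful direct mechanism on $C^n$ has a profile with $\mathbb E[\SC]>r\cdot\OPT$. This holds even if the mechanism knows $C$ and can compel participation.
\end{thm}
\begin{proofsketch}
Draw costs independently from a discretized distribution with tail proportional to $c^{-2/3}$. Truthfulness then forces the designer to account for each privacy cost at almost $3/2$ times its value. By \eqref{eq:amgm}, this multiplies the least achievable cost by almost $(3/2)^{2/3}$.
\end{proofsketch}

\section{A Comparative Analysis of the Mechanisms}\label{sec:compare}

\paragraph{Large populations.} If $\alpha<1/2$ and the cost range is fixed, then $y_n=O(n^\gamma)\to0$. The next theorem therefore covers the regime in which \cite{BDSZZ} prove the bound $\kappa^{2/3}$. Its first ratio appears as an intermediate upper bound in their appendix.

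\begin{thm}\label{thm:large}
Suppose $n\ge12$ and $y_n\le1/(10\kappa)$. Put $Y=Y_{[n]}$ and $J=n^{1/3}Z_{[n]}^{2/3}/Y$.
\begin{enumerate}[label=\roman*)]
\item Under partial decentralization,
\[
\PoS(\SC)=\frac{1+3JY}{1+3Y}\le K(\kappa),\qquad \PoS(\Var)=\frac{1+JY}{1+Y}\le K(\kappa).
\]
\item Under priced noise,
\[
\PoS(\SC)=\frac{1+\rho(3-1/n)Y}{1+3Y}\le\rho,\qquad \PoS(\Var)=\frac{1+\rho Y}{1+Y}\le\rho .
\]
The average variance of the estimates that members receive, including $s_i$, is at most $5\rho/3$ times the centralized variance.
\end{enumerate}
In both cases the best stable coalition is $[n]$. For $-1<\alpha<1/2$ and any fixed cost range of ratio $\kappa$, there are profiles along which both ratios in i) tend to $K(\kappa)$ as $n\to\infty$.
\end{thm}

For $\alpha>1/2$ and a fixed cost range, \eqref{eq:best} gives $\SC_c(S)\ge n-k+\Omega(k^{1+\gamma})\ge n-O(1)$. By \eqref{eq:trivial}, all three mechanisms then have $\PoS(\SC)=1+O(1/n)$.

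\paragraph{Unrestricted costs.} Without a price or a floor, a single costly entrant can spoil the estimate for everyone.

\begin{claim}\label{clm:full}
For $n\ge3$ and any $\alpha\in[-1,1]$, the supremum of $\PoS(\SC)$ over cost profiles under full decentralization lies in $[n/6,n]$.
\end{claim}

The worst cases over all cost profiles thus compare as follows, for every $\alpha$.
\begin{center}
\begin{tabular}{llll}
\hline
Mechanism & Levels chosen by & Designer uses costs & Worst-case $\PoS(\SC)$\\
\hline
Full decentralization & players & no & $\Theta(n)$\\
Partial decentralization & designer & yes & $n^{1/4}/\sqrt3+O(1)$\\
Priced noise & players, above a floor & no & at most $3$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}

A common privacy level stops players from adding too much noise, but it loses a factor $\Theta(\min\{\kappa^{2/9},n^{1/4}\})$ to heterogeneity. Pricing the noise avoids this loss and leaves the choice of level with the players. Its large-population constant $(3/2)^{2/3}$ is the best that truthful mechanisms can guarantee across cost ranges.

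\paragraph{Future work.} We do not claim that the constant $3$ is tight. For small $\kappa$ we have $K(\kappa)<\rho$, and the best truthful ratio for a given $\kappa$ remains open. Our variance bounds cover only the regime of Theorem~\ref{thm:large}. It would also be useful to treat weighted estimators, which change the benchmark, and members who exchange their copies of the estimate.

\appendix

\section{Proofs of Results in Section~\ref{sec:tools}}

\subsection{Proof of Lemma~\ref{lem:bench}}
Since $\eta<1$, an optimal coalition $S$ is nonempty. Write $\OPT=1+d+G$ with $G=3x^\gamma Y_S$. As $\gamma\le1/3$,
\[
3Y_S\le(1+d/k)^{1/3}G\le G+\frac{dG}{3k}.
\]
Hence $L\le1+d+3Y_S\le\OPT+dG/(3k)$. The lemma follows from $dG\le\OPT^2/4$ and $k\ge n-\OPT=(1-\eta)n$. \qed

\subsection{Proof of Lemma~\ref{lem:cascade}}
Let $m$ be the largest index in $\{2,\dots,n\}$ with $b(m,m)\le1$, and let $m=1$ if there is none. For $j>m$ we have $1<b(j,j)\le na_j/j$, so $\min\{1,a_j\}\ge j/n$. With $A=\sum_{i\le m}\min\{1,a_i\}$, this gives
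\begin{equation}\label{eq:A}
T\ge A+\frac{n(n+1)-m(m+1)}{2n}.
\end{equation}
Substituting $A\ge m/n$ yields $m(m-1)\ge n+n^2-2nT$. The right side is positive, so $m\ge2$.

Put $x=m/n$. For $i\le m$, we have $b(m,i)\le\min\{1,a_i/x\}\le\min\{1,a_i\}/x$. By \eqref{eq:A}, $A/n\le\tau-(1-x^2)/2$. Therefore
\[
\frac{\SC([m])}n\le1-x+\frac{A}{nx}\le1-\frac12\Big(x+\frac{1-2\tau}x\Big)\le1-\sqrt{1-2\tau}.
\]
The last quantity, call it $\varphi$, satisfies $\varphi\le2\tau$ and $\varphi=\tau+\varphi^2/2$. Thus $\varphi\le\tau+2\tau^2$. \qed

\section{Proofs of Results in Section~\ref{sec:single}}

\subsection{Proof of Claim~\ref{clm:K}}
The case $\kappa=1$ is trivial. Otherwise let $B=(\kappa^{2/3}-1)/(\kappa-1)$ and $A=1-B$. By concavity, $t^{2/3}\ge A+Bt$ on $[1,\kappa]$, with equality only at the endpoints. So the ratio is at most $t^{2/3}/(A+Bt)$ evaluated at $t=\mathbb E\,\xi$, with equality when $\xi\in\{1,\kappa\}$.

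This function equals $1$ at the endpoints and exceeds $1$ between them. Its maximum is therefore at its only critical point, $t=2A/B$, where its value is $(4/(27AB^2))^{1/3}=K(\kappa)$. Finally, $\xi\le\kappa^{1/3}\xi^{2/3}$ and $\mathbb E[\xi^{2/3}]\ge1$ give $(\mathbb E\,\xi)^{2/3}\le\kappa^{2/9}\,\mathbb E[\xi^{2/3}]$. \qed

\subsection{Proof of Lemma~\ref{lem:prefix}}
Taking $j=0$ shows $\Phi\le n$, which settles $N=0$. Let $N\ge1$. Claim~\ref{clm:K}, applied to $z_i/z_1$ with $i$ uniform in $[N]$, gives $N^{1/3}Z_{[N]}^{2/3}\le K(\kappa)Y_{[N]}$. Taking $j=N$ proves the first bound.

For the second, put $\Lambda=\Phi-(n-N)\le N$. We may assume $\Lambda>0$. Define
\[
g(t)=\frac{\max\{0,\,t-N+\Lambda\}^{3/2}}{\sqrt{27n}},\qquad u_j=g(j)-g(j-1),
\]
and note that $g(0)=0$. For $j\le N$, the definition of $\Phi$ gives $\Lambda\le N-j+3n^{1/3}Z_{[j]}^{2/3}$. This says that $Z_{[j]}\ge g(j)$.

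Let $\beta_j=\frac23z_j^{-1/3}$ for $j\le N$ and $\beta_{N+1}=0$. This sequence is nonincreasing. The tangent-line bound for $t^{2/3}$ and summation by parts give
\[
\sum_{j\le N}\big(u_j^{2/3}-z_j^{2/3}\big)\le\sum_{j\le N}\beta_j(u_j-z_j)=\sum_{j\le N}(\beta_j-\beta_{j+1})\big(g(j)-Z_{[j]}\big)\le0 .
\]
By Jensen's inequality, $u_j^{2/3}\ge\int_{j-1}^jg'(t)^{2/3}\,dt$. Hence
\[
Y_{[N]}\ge\int_0^Ng'(t)^{2/3}\,dt=\int_0^\Lambda\Big(\frac t{12n}\Big)^{1/3}dt=\frac{3\Lambda^{4/3}}{4(12n)^{1/3}},
\]
which rearranges to $\Lambda\le\frac4{\sqrt3}n^{1/4}Y_{[N]}^{3/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $R=\min\{K(\kappa),1+n^{1/4}/\sqrt3\}\ge1$. If $\eta>2/5$, then \eqref{eq:trivial} gives $\PoS(\SC)<5/2<1+\min\{2,3\sqrt\eta\}$. So assume $\eta\le2/5$. Then $3\sqrt\eta<2$, and Lemma~\ref{lem:bench} gives
\begin{equation}\label{eq:L}
L\le(1+\eta/7)\,\OPT\le1.06\,\eta n\le0.424\,n .
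\end{equation}

\paragraph{A stable coalition.} Let $j$ attain $\Phi$. Post the level $w=(Z_{[j]}/j)^{2/3}$, or any level if $j=0$. Put $a_i=1/n+w+2z_i/\sqrt w$. With $x=m/n$,
\[
b(m,i)=\frac{1/n+w}{x}+\frac{2x^\alpha z_i}{\sqrt w}\le\frac{a_i}x,
\]
and $b(m,i)$ is nondecreasing in $i$. Also $\sum_i\min\{1,a_i\}\le n-j+\sum_{i\le j}a_i\le1+\Phi$. Set $T=1+\Phi$ and $\tau=T/n$.

If $\tau<1/2$, take $m$ from Lemma~\ref{lem:cascade}. Every member of $[m]$ has burden at most $1$. An entrant would have burden at least $b(m+1,m+1)>1$. So $[m]$ is stable and costs at most $(1+2\tau)T$. If $\tau\ge1/2$, then $(1+2\tau)T\ge n$ and we use \eqref{eq:trivial}. In both cases
\begin{equation}\label{eq:split}
\PoS(\SC)\le\frac T{\OPT}+\frac{2\tau^2}\eta .
\end{equation}

\paragraph{Bounding the two terms.} Let $N$ be the number of players with $3y_i<1$. Put $Y=Y_{[N]}$ and $D=1+n-N\ge1$, so that $L=D+3Y$. Lemma~\ref{lem:prefix} gives $T\le D+3K(\kappa)Y\le K(\kappa)L$. Together with $4Y^{3/4}\le1+3Y\le L$, it also gives
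\[
T\le D+\tfrac4{\sqrt3}n^{1/4}Y^{3/4}\le\big(1+n^{1/4}/\sqrt3\big)L .
\]
Thus $T\le RL$. If $L\le\OPT$, then $T/\OPT\le R$. Otherwise $\eta T/L\le\tau$, and \eqref{eq:L} gives $T/\OPT\le(T/L)(1+\eta/7)\le R+\tau/7$.

Next, by H\"older's inequality and \eqref{eq:L},
\[
T\le D^{3/4}D^{1/4}+(3Y)^{3/4}\big(\tfrac{256}{243}n\big)^{1/4}\le L^{3/4}\big(L+\tfrac{256}{243}n\big)^{1/4}\le1.16\,\eta^{3/4}n .
\]
Substituting into \eqref{eq:split} gives $\PoS(\SC)\le R+0.17\,\eta^{3/4}+2.7\sqrt\eta\le R+3\sqrt\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The upper bounds follow from Theorem~\ref{thm:upper} and Claim~\ref{clm:K}. For the lower bounds, note that every positive vector $(z_i)$ arises from some cost profile, whatever $n$, $\alpha$ and $\sigma$ are.

\paragraph{Part i).} Set $y_1=n^{-1/2}$. Give the players the values $z_1$ and $\kappa z_1$ in proportions converging to those of the maximizer in Claim~\ref{clm:K}. For large $n$, Theorem~\ref{thm:large} applies; its proof does not use the present theorem. In its notation $J\to K(\kappa)$ and $Y\to\infty$, so $\PoS(\SC)\to K(\kappa)$.

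\paragraph{Part ii).} Let $M=\lfloor4n^{1/4}/\sqrt3\rfloor-1$. For $n\ge2$ we have $1\le M\le n-1$ and $M^2\le4n$. Give $M$ players the $z$-values
\[
\frac{j^{3/2}-(j-1)^{3/2}}{\sqrt{27n}}\le\sqrt{\frac j{12n}},\qquad j=1,\dots,M,
\]
which increase with $j$. Their $y$-values sum to less than $\frac34(M+1)^{4/3}(12n)^{-1/3}\le1$. Give the other players costs so small that $Y_{[n]}\le1$. Then $\OPT\le\SC_c([n])\le4$.

An outcome with at least $M$ outsiders costs at least $M$. If $d<M$, then $S$ contains at least $M-d$ of the special players, so $Z_S\ge(M-d)^{3/2}/\sqrt{27n}$. Since $x^{2\alpha/3}\ge x$,
\[
\SC_f(S)\ge1+d+\Big(1-\frac dn\Big)(M-d)\ge1+M-\frac{M^2}{4n}\ge M .
\]
Hence $\PoS(\SC)\ge M/4\ge n^{1/4}/\sqrt3-1/2$.

\paragraph{Part iii).} Let $R=\min\{\kappa^{2/9},n^{1/4}\}$ and $h=\lceil n/R^3\rceil$. Then $R\le h\le\min\{n,2n/R^3\}$. Give $h$ players $y_i=R^3/n$ and the others $y_i=1/n$. The cost ratio is at most $R^{9/2}\le\kappa$. Also $Y_{[n]}\le3$, so $\OPT\le10$.

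An outcome with $d\ge h/2$ costs at least $R/2$. If $d<h/2$, then $x^\alpha\ge1/2$ and $Z_S\ge\frac h2(R^3/n)^{3/2}\ge\frac12(R^3/n)^{1/2}$. In that case $\SC_f(S)\ge3\cdot4^{-2/3}R\ge R$. Hence $\PoS(\SC)\ge R/20$. \qed

\section{Proofs of Results in Section~\ref{sec:priced}}

\subsection{Proof of Lemma~\ref{lem:response}}
For large $k$ we have $\frac23x^\alpha\ge\frac23x\ge n/k^2$. So \eqref{eq:burden} becomes
\[
B_i=\frac1k+\frac n{k^2}\sum_{j\in S\setminus\{i\}}w_j+x^\alpha\Big(\frac23w_i+\frac{2z_i}{\sqrt{w_i}}\Big).
\]
The bracket is strictly convex in $w_i$, and its unconstrained minimizer is $\rho y_i$ by \eqref{eq:amgm}. Its minimizer on $(0,1/4]$ is therefore $w_i^*$.

We always have $w_i^*+\min\{1,p_i\}\le5/4<\rho$. It remains to show that $w_i^*+p_i\le3\rho y_i$ when $y_i<1/3$. If $\rho y_i\le1/4$, then $\rho^{3/2}=3/2$ gives $p_i=2\rho y_i$, and equality holds. Otherwise let $u=\sqrt{4\rho y_i}\in(1,3/2)$. Then $z_i=u^3/12$, $w_i^*+p_i=(5+4u^3)/12$ and $3\rho y_i=9u^2/12$. On this interval, $4u^3-9u^2+5=(u-1)(4u^2-5u-5)\le0$. \qed

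\subsection{Proof of Theorem~\ref{thm:priced}}
If $\eta>1/3$, then \eqref{eq:trivial} gives $\PoS(\SC)<3<\rho+6\eta$. So assume $\eta\le1/3$. By Lemma~\ref{lem:bench},
\begin{equation}\label{eq:rhoL}
\rho L\le\rho(1+\eta/8)\,\OPT\le1.365\,\eta n\le0.455\,n .
\end{equation}

\paragraph{Applying Lemma~\ref{lem:cascade}.} Assign each player $w_i^*$, and let $\bar w$ be the average of all $n$ values. Both $w_i^*$ and $z_i/\sqrt{w_i^*}=\max\{y_i/\sqrt\rho,\,2z_i\}$ are nondecreasing in $i$. Hence so are $p_i$ and $b(m,i)$, and the average of $w_i^*$ over any prefix is at most $\bar w$. At every size $m$, with $x=m/n$, we have $s_i\le\frac23x^\alpha w_i^*$. Therefore
\[
b(m,i)\le\frac{1/n+\bar w}x+x^\alpha p_i\le\frac{a_i}x,\qquad\text{where } a_i=\frac1n+\bar w+p_i .
\]
By Lemma~\ref{lem:response},
\[
\sum_i\min\{1,a_i\}\le1+\sum_i\big(w_i^*+\min\{1,p_i\}\big)\le1+\rho(L-1)=:T .
\]
By \eqref{eq:rhoL}, $T\le0.455n-0.3$. Lemma~\ref{lem:cascade} thus gives a prefix $[m]$ with
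\begin{equation}\label{eq:m}
m(m-1)\ge1.6\,n+0.09\,n^2 .
\end{equation}

\paragraph{The size $m$ is large.} Suppose instead that $n^2>\frac23m^3$. Dividing \eqref{eq:m} by $m^2$ gives
\[
1>\big(m^{-1}+0.025\,m\big)+\big(1.3\,m^{-1/2}+0.035\,m\big).
\]
The first bracket is at least $2\sqrt{0.025}>0.31$. By \eqref{eq:amgm}, the second is at least $3(0.035\cdot0.65^2)^{1/3}>0.73$. This is a contradiction.

\paragraph{Stability and cost.} Both $m$ and $m+1$ are large. By Lemma~\ref{lem:response}, the members of $[m]$ use their best levels, and their burdens are at most $b(m,m)\le1$. An entrant $j>m$ does best with $w_j^*$. Since $p_j\ge p_{m+1}$, her burden would be at least $b(m+1,m+1)>1$. So $[m]$ is stable. Using $T\le\rho L$ and \eqref{eq:rhoL},
\[
\PoS(\SC)\le\frac T{\OPT}+\frac{2\tau^2}\eta\le\rho\Big(1+\frac\eta8\Big)+2(1.365)^2\eta\le\rho+4\eta<3 . \qed
\]

\subsection{Proof of Theorem~\ref{thm:optimal}}

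\paragraph{The prior.} For $u>1$, put $p=1-u^{-2/3}$ and $h=(1-u^{-1})/p$. As $u\downarrow1$, $h\to3/2$. Fix $u$ with $h^{2/3}>r$, and then an integer $M$ with
\begin{equation}\label{eq:M}
h^{2/3}(M-1)p>r(Mp+2).
\end{equation}
Let $C=\{\sqrt2\,\sigma^3u^\ell:0\le\ell\le M\}$. Type $\ell$ has normalized values $z^{(\ell)}=n^{3\gamma/2}u^\ell$ and $y^{(\ell)}=n^\gamma u^{2\ell/3}$. In this proof the players are not sorted by cost.

Draw types independently with $\Pr[\text{type}\ge\ell]=u^{-2\ell/3}$ for $0\le\ell\le M$. The type probabilities are $\pi_\ell=pu^{-2\ell/3}$ for $\ell<M$ and $\pi_M=u^{-2M/3}$. Thus $\pi_\ell y^{(\ell)}=pn^\gamma$ for $\ell<M$, and $\pi_My^{(M)}=n^\gamma$. Since $-1\le\gamma<0$,
\begin{equation}\label{eq:Eopt}
\mathbb E[\OPT]\le1+3\,\mathbb E[Y_{[n]}]\le3n^{1+\gamma}(Mp+2)=o(n).
\end{equation}
Suppose that for infinitely many $n$, some truthful mechanism has $\mathbb E[\SC]\le r\cdot\OPT$ on every profile. Expectations below are over both the types and the mechanism.

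\paragraph{Incentive constraints.} Write player $i$'s burden as $t_i+z_iq_i$, where $t_i$ is her accuracy cost, including $s_i$. A member has $q_i=2x^\alpha/\sqrt{w_i}$, and an outsider has $q_i=0$ and $t_i=1$. Let $U_{i,\ell}$ and $Q_{i,\ell}$ be the expectations of her burden and of $q_i$, given that her type is $\ell$. Types are independent, and type $\ell-1$ does not gain by reporting $\ell$. Hence
\[
U_{i,\ell}-U_{i,\ell-1}\ge(1-u^{-1})\,z^{(\ell)}Q_{i,\ell}\ge0 .
\]
Her expected burden is therefore
\[
U_{i,0}+\sum_{\ell=1}^Mu^{-2\ell/3}(U_{i,\ell}-U_{i,\ell-1})\ \ge\ \mathbb E[t_i\mid i\text{ has type }0]+h\sum_{\ell=1}^{M-1}\pi_\ell z^{(\ell)}Q_{i,\ell}.
\]
Let $I_0$ be the set of players of type $0$, and $I$ the set of players of types $1,\dots,M-1$. Summing over players gives $\mathbb E[\SC]\ge\mathbb E[\Psi]$, where
\[
\Psi=\frac1p\sum_{i\in I_0}t_i+h\sum_{i\in I}z_iq_i\ \ge0 .
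\]

\paragraph{A pointwise bound.} Fix $\delta\in(0,1)$. By our supposition and \eqref{eq:Eopt}, $\mathbb E[d]\le\mathbb E[\SC]=o(n)$. By Markov's inequality and the law of large numbers, with probability $1-o(1)$ the coalition contains at least $(1-\delta)\pi_\ell n$ players of each type $\ell$.

On this event, $x^\alpha\ge x\ge1-\delta$ and $|I_0|\ge(1-\delta)pn$. By \eqref{eq:burden}, every player, member or not, has $t_i\ge\min\{1,\frac1n\sum_{j\in S}w_j\}$. Using \eqref{eq:amgm}, we get
\[
\Psi\ge(1-\delta)\min\Big\{n,\sum_{i\in S\cap I}\Big(w_i+\frac{2hz_i}{\sqrt{w_i}}\Big)\Big\}\ge(1-\delta)\min\big\{n,\,3h^{2/3}Y_{S\cap I}\big\}.
\]
On the same event, $Y_{S\cap I}\ge(1-\delta)(M-1)p\,n^{1+\gamma}$. Since $\gamma<0$, it follows that
\[
\mathbb E[\SC]\ge(1-o(1))(1-\delta)^2\cdot3n^{1+\gamma}h^{2/3}(M-1)p .
\]
For small $\delta$ and large $n$, this exceeds $r\,\mathbb E[\OPT]$ by \eqref{eq:M} and \eqref{eq:Eopt}, a contradiction. \qed

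\section{Proofs of Results in Section~\ref{sec:compare}}

\subsection{Proof of Theorem~\ref{thm:large}}
Write $Z=Z_{[n]}$. In the grand coalition, the centralized designer uses $w_i=y_i$, and the best single level is $w=(Z/n)^{2/3}=JY/n$. Under priced noise, $w_i^*=\rho y_i$ because $\rho y_n<1/4$. The three social costs have the form $1+G$, with $G$ equal to $3Y$, $3JY$ and $\rho(3-1/n)Y$ respectively. In each case $G\le4ny_n\le0.4\,n/\kappa$.

\paragraph{Stability.} With the single level, $y_1\le w\le y_n$, so each burden is at most $1/n+y_n+2\kappa^{1/3}y_n<1$. With priced noise, each burden is at most $1/n+3\rho y_n<1$. So the grand coalition is stable in both mechanisms.

\paragraph{Optimality.} The empty coalition and all coalitions with $k<n/2$ cost more than $1+n/2>1+G$. Let $n/2\le k<n$. This size is large because $n\ge12$. No $y_i$ exceeds $\kappa Y/n$ and no $z_i$ exceeds $\kappa Z/n$. So $Y_S\ge\theta Y$ and $Z_S\ge\theta Z$, where $\theta=\max\{0,1-\kappa d/n\}$.

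We claim that $S$ costs at least $1+d+x\theta G$ in each mechanism. For the first two, this follows from \eqref{eq:best}, since $x^\gamma\ge x$, $x^{2\alpha/3}\ge x$ and $\theta^{2/3}\ge\theta$. Under priced noise, Lemma~\ref{lem:response} shows that a stable $S$ costs
\[
1+d+\rho Y_S\Big(\frac{n(k-1)}{k^2}+2x^\alpha\Big)\ge1+d+x\rho\Big(3-\frac1n\Big)Y_S,
\]
because $(k-1)/k^2$ is decreasing for $k\ge2$. This proves the claim. Now $x\theta\ge1-2\kappa d/n$, so $S$ costs at least $1+G+0.2\,d$. The grand coalition is thus the unique optimum in all three cases.

\paragraph{The ratios.} The three pooled variances are $(1+Y)/n$, $(1+JY)/n$ and $(1+\rho Y)/n$. Under priced noise, the average of the $s_i$ is at most $\frac23\rho Y/n$. Claim~\ref{clm:K} gives $J\le K(\kappa)$. The stated formulas and bounds follow.

For the final assertion, place the costs at the two ends of the range, in proportions converging to those of the maximizer in Claim~\ref{clm:K}. Then $J\to K(\kappa)$. For $-1<\alpha<1/2$, we also have $y_n\to0$ and $Y=\Theta(n^{1+\gamma})\to\infty$. \qed

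\subsection{Proof of Claim~\ref{clm:full}}
The upper bound follows from \eqref{eq:trivial} and $\OPT\ge1$.

By \eqref{eq:amgm}, a member who best-responds in a coalition of size $k$ adds $e_i(k)=n^{-1/3}x^{(2\alpha-2)/3}y_i$ to the variance and has privacy cost $2e_i(k)$. Note that $e_i(k)\ge e_i(n)$. Choose $y_n$ so that $e=e_n(n)$ is slightly below $(n-1)/(3n)$, and let the other costs tend to $0$.

A coalition without player $n$ is not stable. If it omits another player, that player would join, with burden tending to $1/(k+1)$. If it equals $[n-1]$, player $n$ would join, with burden tending to $1/n+3e<1$. A stable coalition containing player $n$ costs at least $1+d+ke\ge1+ne\ge n/3$, and the empty coalition costs $n$. Since $\OPT\le\SC_c([n-1])\to2$, the supremum is at least $n/6$. \qed

\end{document}
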